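# QUADRATIC HILL-CLIMBING SEEN FROM THE END OF THE STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short proof of the theorem of Goldfeld, Quandt and Trotter on maximizing a quadratic function over the ball determined by a shifted Newton step. The hypotheses are theirs: the shifted matrix of second derivatives is negative definite, and the gradient at the center is not zero. When the origin is placed at the end of the step, each of the theorem's two cases follows by one substitution in the definition of negative definiteness. The proof needs no eigenvalues, auxiliary maximization problem or monotonicity lemma. For a negative shift it also confines the maximum to a ball of half the radius, and this region cannot be reduced.

## 1. Introduction

A natural way to climb a function is to maximize a quadratic approximation to it over a ball around the current point. Goldfeld, Quandt and Trotter [4] based such a method, now counted among the trust-region methods, on the following result.

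Subtract $\alpha I$ from the matrix of second derivatives, with $\alpha$ chosen to make the difference negative definite, and take the resulting Newton step from a point where the gradient is not zero. Consider the ball centered at that point whose radius is the length of the step. If $\alpha\ge 0$, the end of the step maximizes the quadratic on this ball. If $\alpha<0$, the ordinary Newton step does so, and it ends strictly inside the ball.

The proofs known to us first solve a penalized maximization problem and then transfer the answer to the ball. We show that this detour can be omitted. With the end of the step as origin, the function and the ball are described by the same linear form, and both conclusions can be read from the hypothesis.

Section 2 reviews the earlier arguments and says what is owed to them. Section 3 contains the theorem and its whole proof. Section 4 draws some consequences, and Section 5 constructs examples showing that the sharper location of the maximum is best possible. The two elementary facts used in the proof are verified in the Appendix.

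## 2. Alternative Proofs

We keep the notation of [4]. Vectors are real $n\times1$ columns, a prime denotes transposition, and $\|x\|=(x'x)^{1/2}$. Let $Q$ be a quadratic function with symmetric matrix of second derivatives $S$, and let $F_x$ be its gradient at $x$. For a fixed point $a$,

$$Q(x)=Q(a)+(x-a)'F_a+\tfrac12(x-a)'S(x-a),\qquad F_x=F_a+S(x-a). \tag{2-1}$$

Whenever $S-\alpha I$ is negative definite, put

$$b_\alpha=a-(S-\alpha I)^{-1}F_a,\qquad r_\alpha=\|b_\alpha-a\|,\qquad B_\alpha=\{x:\|x-a\|\le r_\alpha\}. \tag{2-2}$$

**The Original Proof.** In [4] the penalized function $R(x)=Q(x)-\frac12\alpha\|x-a\|^2$ is shown to be greatest at $b_\alpha$, which settles the problem on the boundary of $B_\alpha$. An expansion in eigenvectors then shows that $r_\alpha$ decreases strictly with $\alpha$. Finally, a division into cases determines whether the maximum lies on the boundary. Marquardt [5] had used a similar expansion for least squares.

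**The Multiplier Inequality.** The modern treatment goes back to Gay [3], Sorensen [10], and Moré and Sorensen [7]; see also [8, Chapter 4]. It rearranges $R(x)\le R(b_\alpha)$ into

$$Q(x)-Q(b_\alpha)\le\tfrac12\alpha\left(\|x-a\|^2-r_\alpha^2\right). \tag{2-3}$$

This disposes of the case $\alpha\ge0$, and is an instance of Everett's multiplier principle [1].

For $\alpha<0$ one must still prove $r_0<r_\alpha$. The customary tool is again the eigenvector expansion, as in [8], and the length of the step continues to be studied in those coordinates [11]. One can instead use the exchange argument from the theory of penalty functions [2]: check that $b_0\ne b_\alpha$, deduce $Q(b_0)>Q(b_\alpha)$, and set $x=b_0$ in (2-3). Together with the derivation of (2-3), this is the shortest complete proof we can assemble from earlier work.

**Relation to the Present Proof.** Compared with that shortest proof, ours removes the function $R$, its maximization, the passage back from $R$ to $Q$, and the comparison of two optimal values. The saving is necessarily modest, since the earlier argument is already short.

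The underlying inequalities have precedents. Our line for $\alpha\ge0$ is (2-3) in different coordinates, reached directly. Our line for $\alpha<0$ is a linear instance of the monotonicity argument for resolvents, due to Minty [6] and used by Rockafellar [9] for the proximal point method. What we offer is the arrangement in which one change of origin reduces both cases to the hypothesis. We have not seen the theorem proved in this way elsewhere.

## 3. Maximization on the Ball

Negative definiteness of $S-\alpha I$ means that

$$x'Sx<\alpha\,x'x\qquad\text{for all }x\ne0. \tag{3-1}$$

The following is the theorem of [4, Section 3], with uniqueness added.

**Theorem.** *Suppose that $S-\alpha I$ is negative definite and $F_a\ne0$. If $\alpha\ge0$, the maximum of $Q$ on $B_\alpha$ is attained at $b_\alpha$ and nowhere else. If $\alpha<0$, then $b_0$ is defined and interior to $B_\alpha$, and the maximum is attained at $b_0$ and nowhere else.*

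**Proof.** Translate the coordinates so that $b_\alpha=0$. Then (2-2) reads $F_a=(S-\alpha I)a$, so $a\ne0$ and $F_x=Sx-\alpha a$. Hence

$$2\,[Q(x)-Q(0)]=x'Sx-2\alpha\,a'x,\qquad B_\alpha=\{x: x'x\le 2a'x\}.$$

Let $\alpha\ge0$. Every $x\ne0$ in $B_\alpha$ satisfies

$$x'Sx<\alpha\,x'x\le2\alpha\,a'x, \tag{3-2}$$

that is, $Q(x)<Q(0)$.

Let $\alpha<0$. By (3-1), $S$ is negative definite, so $Q$ has a strict global maximum at its stationary point $c=b_0$. Stationarity says $Sc=\alpha a$. Thus $c\ne0$, and

$$\alpha\,a'c=c'Sc<\alpha\,c'c. \tag{3-3}$$

Dividing by $\alpha$ gives $a'c>c'c>0$. Therefore $c'c<2a'c$, and $c$ is interior to $B_\alpha$. ∎

## 4. Some Consequences

Nothing in this section is needed for the theorem.

**The Position of the Maximum.** The last step of the proof gave away a factor of two. In arbitrary coordinates the inequality $c'c<a'c$ becomes

$$(b_0-b_\alpha)'(b_0-a)<0. \tag{4-1}$$

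Thus, under the hypotheses of the theorem with $\alpha<0$, the point $b_0$ lies in the open ball having the segment from $a$ to $b_\alpha$ as a diameter. This ball has radius $r_\alpha/2$.

**The Lemmas of [4].** The two lemmas that precede the theorem in [4] now follow from its proof. On the boundary of $B_\alpha$ the second relation in (3-2) is an equality. So $b_\alpha$ maximizes $Q$ on that boundary whatever the sign of $\alpha$, which is their Lemma 1. Their Lemma 2, the strict decrease of $r_\alpha$, holds in a stronger form.

**Corollary.** *If $S-\alpha I$ is negative definite, $F_a\ne0$ and $\beta>\alpha$, then*

$$r_\beta^2+\|b_\beta-b_\alpha\|^2<r_\alpha^2. \tag{4-2}$$

**Proof.** The function $Q(x)-\frac12\beta\|x-a\|^2$ has gradient $F_a$ at $a$ and second derivatives $S-\beta I$. It satisfies the hypotheses of the theorem with the negative shift $\alpha-\beta$. Its shifted Newton step ends at $b_\alpha$, and its ordinary Newton step ends at $b_\beta$. By (4-1), $(b_\beta-b_\alpha)'(b_\beta-a)<0$. Expanding $r_\alpha^2=\|(b_\beta-a)-(b_\beta-b_\alpha)\|^2$ gives (4-2). ∎

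**Other Metrics.** The ellipsoidal version noted in [4] has the same proof. For a symmetric positive definite matrix $A$, replace $\alpha I$ by $\alpha A$ and $\alpha a$ by $\alpha Aa$, and replace the products $x'x$, $a'x$, $c'c$, $a'c$ by $x'Ax$, $a'Ax$, $c'Ac$, $a'Ac$.

## 5. Examples Showing Sharpness

Given only $a$, $b_\alpha$ and a negative $\alpha$, nothing more than (4-1) can be said about the position of $b_0$.

**Proposition.** *Let $\alpha<0$, and let $a,b,c$ be points with $(c-b)'(c-a)<0$. Then there is a quadratic function for which $S-\alpha I$ is negative definite, $F_a\ne0$, $b_\alpha=b$ and $b_0=c$.*

**Proof.** Take $b=0$ and put $w=a-c$. Then $w'c>0$, so neither $c$ nor $a$ is zero. Let

$$P=I-\frac{cc'}{c'c}+\frac{ww'}{w'c},$$

which is the BFGS update of the identity [8, Chapter 6]. Clearly $Pc=w$. Moreover,

$$x'Px=\left(x'x-\frac{(c'x)^2}{c'c}\right)+\frac{(w'x)^2}{w'c}.$$

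Both terms are nonnegative. The first vanishes only for multiples of $c$, and the second is positive for every nonzero multiple of $c$. Hence $P$ is positive definite.

Set $S=\alpha(I+P)$ and $Q(x)=\frac12x'Sx-\alpha a'x$. Then $S-\alpha I=\alpha P$ is negative definite and $F_a=(S-\alpha I)a\ne0$, so $b_\alpha=0$. Finally, $Sc=\alpha(c+w)=\alpha a$, so $F_c=0$ and $b_0=c$. ∎

## APPENDIX

Section 3 relies on two standard facts.

First, a negative definite matrix $M$ is invertible, because $Mx=0$ implies $x'Mx=0$ and hence $x=0$. This justifies (2-2).

Second, a quadratic function may be expanded exactly about any point $y$. Writing $x-a=(y-a)+(x-y)$ in (2-1) and using the symmetry of $S$ gives

$$Q(x)-Q(y)=(x-y)'F_y+\tfrac12(x-y)'S(x-y). \tag{A-1}$$

The choice $y=0$ gives the formula for $Q(x)-Q(0)$ in Section 3. If $S$ is negative definite, then $F_{b_0}=F_a-SS^{-1}F_a=0$, and the choice $y=b_0$ gives $Q(x)<Q(b_0)$ for all $x\ne b_0$.

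## BIBLIOGRAPHY

[1] Everett, H., III, "Generalized Lagrange Multiplier Method for Solving Problems of Optimum Allocation of Resources," *Operations Research*, Vol. 11 (1963), pp. 399-417.

[2] Fiacco, A. V. and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[3] Gay, D. M., "Computing Optimal Locally Constrained Steps," *SIAM Journal on Scientific and Statistical Computing*, Vol. 2 (1981), pp. 186-197.

[4] Goldfeld, S. M., R. E. Quandt and H. F. Trotter, "Maximization by Quadratic Hill-Climbing," Econometric Research Program, Research Memorandum No. 72, Princeton University, 1965; also *Econometrica*, Vol. 34 (1966), pp. 541-551.

[5] Marquardt, D. W., "An Algorithm for Least-Squares Estimation of Nonlinear Parameters," *Journal of the Society for Industrial and Applied Mathematics*, Vol. 11 (1963), pp. 431-441.

[6] Minty, G. J., "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Mathematical Journal*, Vol. 29 (1962), pp. 341-346.

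[7] Moré, J. J. and D. C. Sorensen, "Computing a Trust Region Step," *SIAM Journal on Scientific and Statistical Computing*, Vol. 4 (1983), pp. 553-572.

[8] Nocedal, J. and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

[9] Rockafellar, R. T., "Monotone Operators and the Proximal Point Algorithm," *SIAM Journal on Control and Optimization*, Vol. 14 (1976), pp. 877-898.

[10] Sorensen, D. C., "Newton's Method with a Model Trust Region Modification," *SIAM Journal on Numerical Analysis*, Vol. 19 (1982), pp. 409-426.

[11] Wang, Y. and S. Hu, "Properties on the KKT System of Parametric Quadratic Minimization with a Ball Constraint," arXiv:2612.36863, 2026.
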